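# Thresholded Ensembles Boost One Bit: Limits of Weak Learning for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A thresholded ensemble predicts one of $K$ ordered ranks by comparing a weighted sum of base functions with $K-1$ thresholds. For $K=2$, weak learnability guarantees that an accurate ensemble exists. We prove that this guarantee fails for every $K\ge3$. There are noise-free problems on which every binary question about the rank is weakly learnable with edge $\gamma$, and yet every thresholded ensemble of decision trees of polynomial total size conveys at most $1+\epsilon$ bits about the rank. For equally likely ranks and $\gamma\to0$, this determines the worst-case classification and absolute errors to be exactly $1-2/K$ and $\lfloor K^2/8\rfloor/K$. The result persists under every weak learning condition that describes an open set of improvements over random guessing. We also show that, with any base class of VC-dimension $\gamma^{-2+\eta}$, the convex objectives of ordinal boosting can stay within $\epsilon$ of their initial values until the total weight is exponential in a power of $1/\gamma$. The exponent $2$ is optimal. Finally, recovering the rank from weakly learnable cuts requires $\Omega(K)$ separate ensembles.

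## 1 Introduction

Ordinal regression is the task of predicting a label from an ordered set of $K$ ranks. Its standard model computes one real-valued potential and locates it among $K-1$ thresholds [1, 2]. Lin and Li [3] took the potential to be an ensemble. They bounded its generalization error in terms of margins, and trained it with RankBoost [4] and with two generalizations of AdaBoost, named ORBoost. Gradient-boosted trees followed by rounding, or by a cumulative link, have the same form.

The theory of binary boosting has two halves: weak learnability produces a large-margin ensemble, and such an ensemble generalizes [5, 6]. Lin and Li extended the second half. Their convergence guarantee, however, assumes that the base learner keeps making progress on the joint objective of all thresholds. It leaves open whether this follows when the ranks are merely weakly learnable. Other ways of combining weak hypotheses do have such guarantees. Examples are plurality voting [7], one ensemble for each question "is the rank above $k$?" [8], and the weighted median of AdaBoost.OR [9].

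Some limitations of thresholded models are known. Pedregosa et al. [10] studied when their surrogate losses are consistent. Yamasaki and Tanaka [11] noted that the approximation term in the bounds of [3] is poorly understood, and discussed data whose noise level varies with the input. These works concern noisy ranks. They do not address noise-free problems, on which an unrestricted potential makes no error.

In this work, we show that the first half of boosting theory is false for thresholded ensembles, and we determine what remains of it. The cause is that weak hypotheses can be more reliable on some examples than on others. This leaves the sign of a vote intact but makes its magnitude uninformative. The effect is easy to see for a plain average. Our main theorem shows that polynomially many large trees, with arbitrary real weights, cannot undo it: in the worst case, $K-1$ thresholds achieve no more than one. A second theorem allows arbitrary base classes, and shows that the ORBoost objectives stall unless the base class is nearly as complex as the votes that boosting was meant to construct.

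The closest technical precedent is the theorem of Minsky and Papert [12] that the conjunction of two majorities has no sign representation of bounded degree, which Sherstov [13] made tight. Such results exclude exact representation. Their averaging argument does not bound the error rate, because a few misclassified inputs with huge potentials can dominate an average. We obtain an average-case version from random restrictions [14] and the noise stability of polynomial threshold functions [15]. A related restriction lemma for the uniform cube is due to Kabanets et al. [16].

Section 2 defines the model and the weak learning conditions. We prove the one-bit bound in Sect. 3 and treat arbitrary base classes in Sect. 4. Section 5 quantifies two ways around the bounds, and Sect. 6 concludes.

## 2 Weak Learning for Ordinal Regression

Examples $(x,y)$, with $y\in\{1,\dots,K\}$, come from a distribution $\mathcal D$. A thresholded ensemble [3] is a rule
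$$G(x)=1+\sum_{k=1}^{K-1}[\![H(x)>\theta_k]\!],\qquad H(x)=\sum_{t=1}^T\alpha_th_t(x),$$
where $\theta_1\le\dots\le\theta_{K-1}$, $\alpha_t\in\mathbb R$, and $h_t(x)\in[-1,1]$. Its classification error is $E_C=\Pr[G(x)\ne y]$, and its absolute error is $E_A=\mathbb E|G(x)-y|$. The $k$-th *cut* $s_k(y)$ equals $+1$ if $y>k$ and $-1$ otherwise. The $k$-th margin is $\rho_k=s_k(y)(H(x)-\theta_k)$.

A booster sees the input through a pool of weak hypotheses $g_1,\dots,g_n$, with values in a finite set $Z$ of size $m+1\ge2$. Let $p(x)$ be the empirical distribution of $g_1(x),\dots,g_n(x)$. A weak learning condition asks that $p(x)$ deviate from random guessing in a direction that indicates $y$.

We describe random guessing by a distribution $\pi$ on $Z$ with positive entries. Deviations lie in $V=\{v\in\mathbb R^Z:\sum_zv_z=0\}$, with the norm $\|v\|=\max_z|v_z|/\pi_z$. Dropping one coordinate identifies $V$ with $\mathbb R^m$ and places its unit ball inside $[-1,1]^m$.

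**Definition 1.** *A weak learning condition consists of $Z$, $\pi$, and nonempty open subsets $U_1,\dots,U_K$ of the unit ball of $V$. A pool satisfies it with edge $\gamma$ and spread $R$ if every $(x,y)$ in the support of $\mathcal D$ has*
$$p(x)=\pi+rw\quad\text{for some } r\in[\gamma,R\gamma]\text{ and } w\in U_y .$$

The usual conditions put no upper limit on $r$. A finite spread, or smaller sets $U_y$, only strengthens the assumption.

**Binary questions:** Let $\mathcal Q$ be a family of maps $s:\{1,\dots,K\}\to\{\pm1\}$, such as the cuts or the family of all maps. Take $Z=\{\pm1\}^{\mathcal Q}$ with uniform $\pi$, and let $f_s(x)$ be the average of the $s$-th coordinates of the $g_i(x)$. We call $\mathcal Q$ *weakly learnable with edge $\gamma$* if
$$s(y)f_s(x)\ge\gamma\quad\text{for all } s\in\mathcal Q\text{ and all examples}.\tag{1}$$
Then, under every reweighting of the examples, some weak classifier has correlation at least $\gamma$ with $s(y)$. This is the assumption of AdaBoost. For cuts we write $f_k$ instead of $f_{s_k}$.

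To fit Definition 1, let $U_y$ consist of all $w$ with $\|w\|<1$ and $s(y)\sum_zw_zz_s>1/(2|\mathcal Q|)$ for every $s$. This set contains the vector $w_z=\frac{3\pi_z}{4|\mathcal Q|}\sum_ss(y)z_s$. The resulting condition implies (1) with edge $\gamma/(2|\mathcal Q|)$.

**Noisy rankers:** Take $Z=\{1,\dots,K\}$ with uniform $\pi$. Let $U_y$ be an arbitrarily small neighborhood of $(\mathbf 1_y-\pi)/K$, where $\mathbf 1_y$ is the point mass at $y$. The pool then favors the true rank and treats all wrong ranks almost equally. This implies the edge-over-random condition of Mukherjee and Schapire [7] with the uniform baseline.

For noisy rankers, and for binary questions that include the cuts, $x$ determines $y$. Definition 1 does not cover conditions that stay far from random guessing as $\gamma\to0$, such as multiclass accuracy above $1/2$.

We let the booster combine many weak hypotheses in each $h_t$. A *tree* evaluates one weak hypothesis at each internal node, and branches according to a partition of $Z$ into at least two parts. Its leaves have values in $[-1,1]$. Its depth is the largest number of distinct weak hypotheses on a path.

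**Definition 2.** *Let $d\ge1$ be an integer and $0<\eta<1$. A weighted sum of $T$ trees is $(d,\eta)$-moderate at edge $\gamma$ if one of the following holds.*

1. *Every tree has depth at most $d$, and $T$ is arbitrary.*
2. *Every tree has at most $\exp(\gamma^{\eta-1})$ leaves, and $T\le\gamma^{-\eta d}$.*

The weights are unrestricted. For small $\gamma$, every ensemble with at most $\gamma^{-C}$ nodes in total is $(\lceil2C\rceil,1/2)$-moderate.

## 3 One-Bit Bounds for Thresholded Ensembles

Suppose that $H$ is a linear function of $p(x)=\pi+rw$. Then $H=H_0+r\langle\beta,w\rangle$ for some $H_0$ and $\beta$. If $r$ ranges over many orders of magnitude, the second term is usually much smaller or much larger than each distance $|\theta_k-H_0|$, and only its sign affects the prediction. We first extend this observation to polynomials, and then reduce moderate ensembles to polynomials.

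### 3.1 Scales

We call $r$ *log-uniform* on an interval if $\ln r$ is uniformly distributed.

**Lemma 1.** *For all $m,J\ge1$, $\Lambda\ge1$, and $\epsilon\in(0,1)$, there is $a\ge1$ with the following property. Let $P$ be a nonzero polynomial on $\mathbb R^m$ of degree at most $d$ with $P(0)=0$, and let $b_1,\dots,b_J\ge0$. Let $r$ be log-uniform on $[r_0,Rr_0]$, where $r_0>0$ and $R\ge(2d)^a$. Then, with probability at least $1-\epsilon$ over $r$, there is a set $W$ of volume at most $\epsilon$ such that each $b_l$ is either*

- *far: $|P(rw)|<b_l/\Lambda$ for all $w\in[-1,1]^m$; or*
- *near: $|P(rw)|>\Lambda b_l$ for all $w\in[-1,1]^m\setminus W$.*

*Proof.* We use the maximal term and the central index, as in Wiman–Valiron theory [17]. Write $P=\sum_{j=1}^dP_j$ with $P_j$ homogeneous of degree $j$, and let $a_j=\max_{[-1,1]^m}|P_j|$. Let $M(r)=\max_ja_jr^j$, and let $N(r)$ be the largest maximizing index. Then $M$ is continuous and strictly increasing, and $N$ is nondecreasing.

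Fix a constant $L\ge\Lambda+1$. Call $r$ *good* if $N(Lr)\le2N(r/L)$ and no $b_l$ lies strictly between $M(r/L)$ and $M(Lr)$. Each $b_l$ excludes an interval of $\ln r$ of length at most $2\ln L$. The nonnegative function $\log_2N(Lr)-\log_2N(r/L)$ has integral at most $2\ln L\log_2d$ with respect to $\ln r$. Hence
$$\Pr[r\text{ is not good}]\le\frac{2\ln L\,(J+\log_2d)}{\ln R}\le\frac{2J\log_2L}{a}.\tag{2}$$

Fix a good $r$, and write $M=M(r)$ and $N=N(r)$. For every $j$ we have $a_jr^j\le M(Lr)L^{-j}$. Summing gives $|P(rw)|<M(Lr)/(L-1)$ on the cube, so every $b_l\ge M(Lr)$ is far.

It remains to show that every $b_l\le M(r/L)$ is near. Goodness gives $N(Lr)\le2N$ and $N(r/L)\ge N/2$. Therefore
$$M(Lr)\le ML^{2N},\qquad M(r/L)\le ML^{-N/2},\qquad\sum_{j>3N}a_jr^j\le ML^{-N}.\tag{3}$$
Let $Q(w)=\sum_{j\le3N}r^jP_j(w)$. A univariate polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disk, by Bernstein's lemma. Its coefficients are thus at most $3^D$ in magnitude. Applying this to $t\mapsto Q(tw)$, at a point $w$ that maximizes $|P_N|$, gives $\max_{[-1,1]^m}|Q|\ge3^{-3N}M$.

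Let $W=\{w\in[-1,1]^m:|Q(w)|\le2\Lambda ML^{-N/2}\}$. The multivariate Remez inequality [18] states that, for a convex body $B\subset\mathbb R^m$ and a subset $W$ of positive volume,
$$\sup_B|Q|\le\left(4m\operatorname{vol}B/\operatorname{vol}W\right)^{\deg Q}\sup_W|Q| .$$
Taking $B$ to be the cube yields $\operatorname{vol}W\le24\Lambda m2^mL^{-1/6}$. Outside $W$, (3) gives $|P(rw)|>\Lambda ML^{-N/2}\ge\Lambda M(r/L)$, as required. Finally, choose $L$ so that the volume bound is at most $\epsilon$, and take $a=2J\epsilon^{-1}\log_2L$ in (2). □

### 3.2 Symmetrization

We now take $x\in Z^n$ and $g_i(x)=x_i$. If the $x_i$ are drawn independently from $\pi+v$, thresholds cannot distinguish a moderate potential from a random polynomial in $v$. The essential point is that the law of this polynomial does not depend on $v$.

**Lemma 2.** *Fix $Z,\pi,d,\eta,R$, an integer $q\ge1$, and $\epsilon>0$. For all sufficiently small $\gamma$ and all $n$, there is a random variable $\sigma$ with the following properties.*

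1. *For each $v\in V$ with $\|v\|\le R\gamma$, one can draw $x$ given $\sigma$ so that its unconditional law is $(\pi+v)^{\otimes n}$.*
2. *For any $(d,\eta)$-moderate potentials $H_1,\dots,H_q$, there are polynomials $P_{1,\sigma},\dots,P_{q,\sigma}$ on $V$, of degree at most $d$, such that for every such $v$, every $\beta\in\mathbb R^q$, and every $\theta\in\mathbb R$,*
$$\Pr\Big[[\![\textstyle\sum_j\beta_jH_j(x)>\theta]\!]\ne[\![\sum_j\beta_jP_{j,\sigma}(v)>\theta]\!]\Big]\le\epsilon .$$

*Proof.* The variable $\sigma$ freezes most coordinates at random guesses, in two stages. The first stage makes all trees shallow. The second makes each threshold test agree with the same test on the conditional mean of the potential. Appendix A gives the details. □

### 3.3 One-Bit Bounds

**Definition 3.** *A rule $G$ is $j$-valued up to $\epsilon$ if $(x,y)\sim\mathcal D$ can be coupled with a random set $A$ of at most $j$ ranks, independent of $y$, such that $\Pr[G(x)\notin A]\le\epsilon$.*

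**Theorem 1.** *For every weak learning condition and every $\epsilon>0$, there is $a\ge1$ such that the following holds. Fix $d$, $\eta$, a spread $R\ge(2d)^a$, and a distribution of the ranks. For all sufficiently small $\gamma$, there are a distribution $\mathcal D$ with that rank distribution and a pool of $n=\lceil\gamma^{-3}\rceil$ weak hypotheses such that*

1. *the pool satisfies the condition with edge $\gamma$ and spread $R$;*
2. *every thresholded ensemble with a $(d,\eta)$-moderate potential is $2$-valued up to $\epsilon$.*

*Proof.* Choose closed cubes $B_y\subset U_y$ of positive volume. Draw $y$, an independent log-uniform $r\in[\gamma,R\gamma]$, and a uniform $w\in B_y$. Then draw $x$ from $(\pi+rw)^{\otimes n}$, and redraw it until $p(x)-\pi\in rU_y$. This defines $\mathcal D$ and ensures the first claim. Each $B_y$ has positive distance from the complement of $U_y$. By Chebyshev's inequality, the first draw is rejected with probability $O(1/(n\gamma^2))=O(\gamma)$.

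Let $\epsilon'>0$ be small. Generate the first draw by Lemma 2, with $q=1$, accuracy $\epsilon'$, and $\sigma$ independent of $(y,r,w)$. Except with probability $K\epsilon'+O(\gamma)$, the prediction $G(x)$ is the rank obtained by thresholding $P_\sigma(rw)$.

Fix $\sigma$. If $P_\sigma$ is constant, so is this rank. Otherwise, apply Lemma 1 to $P_\sigma-P_\sigma(0)$, with $\Lambda=1$, accuracy $\epsilon'$, and $b_k=|\theta_k-P_\sigma(0)|$. Suppose that its conclusion holds at $r$ and that $w\notin W$. If $b_k$ is far, then $P_\sigma(rw)$ lies on the same side of $\theta_k$ as $P_\sigma(0)$. The thresholds with near $b_k$ are either all below $P_\sigma(rw)$ or all above it, according to the sign of $P_\sigma(rw)-P_\sigma(0)$.

Thus the rank belongs to a set $A$ of at most two ranks that is determined by $(\sigma,r)$. For the remaining $r$, put $A=\{1\}$. The set $A$ is independent of $y$, and
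$$\Pr[G(x)\notin A]\le(K+1)\epsilon'+\frac{\epsilon'}{\min_y\operatorname{vol}B_y}+O(\gamma).$$
Choose $\epsilon'$ so that the first two terms sum to at most $\epsilon/2$. This choice, and hence $a$, depends only on the condition and on $\epsilon$. □

The theorem concerns which rules exist. It therefore applies to every training algorithm, even one that knows $\mathcal D$.

**Corollary 1.** *In Theorem 1, let the ranks be equally likely and $\epsilon\le1/2$. Then every thresholded ensemble with a $(d,\eta)$-moderate potential satisfies*
$$E_C\ge1-\frac2K-\epsilon,\qquad E_A\ge\frac{\lfloor K^2/8\rfloor}{K}-K\epsilon .$$
*The mutual information between $G(x)$ and $y$ is at most $1+\mathrm h(\epsilon)+\epsilon\log_2K$ bits, where $\mathrm h$ is the binary entropy.*

*Proof.* Independence gives $\Pr[y\in A]\le2/K$, which proves the first bound. For the second, assign each rank to a nearest member of $A$. This splits the ranks into intervals of sizes $K_1+K_2=K$. The total distance is an integer that is at least $\lfloor K_1^2/4\rfloor+\lfloor K_2^2/4\rfloor\ge K^2/8-1/2$, and hence at least $\lfloor K^2/8\rfloor$. Lastly, since $A$ is independent of $y$, the mutual information is at most the entropy of $G(x)$ given $A$. Revealing first whether $G(x)\in A$ bounds this entropy as claimed. □

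**Tightness:** Suppose that the cuts satisfy (1). Take $H=f_k$ with $k=\lfloor K/2\rfloor$, and place the thresholds in $\{-2,0,2\}$ so that $G$ predicts a median of the correct half. This rule has $E_C=1-2/K$ and $E_A=\lfloor K^2/8\rfloor/K$. These are therefore the exact worst-case errors of moderate ensembles as $\gamma\to0$, and a single binary vote attains them.

Large margins cannot make up for the limit on $T$. Following [3], normalize so that $\sum_t|\alpha_t|+\sum_k|\theta_k|=1$. The *$\Delta$-classification error* is the probability that a margin to a threshold adjacent to the true rank is at most $\Delta$.

**Corollary 2.** *In Corollary 1, suppose that $\eta d\ge2C+1$ for some $C>0$. Every thresholded ensemble of any number of trees, each with at most $\exp(\gamma^{\eta-1})$ leaves, has $\Delta$-classification error at least $1-2/K-2\epsilon$ for all $\Delta\ge\gamma^C$.*

*Proof.* We use the sampling argument of [6]. Average $T'=\lceil1/(\epsilon\Delta^2)\rceil$ independent terms, each equal to $\operatorname{sign}(\alpha_t)h_t$ with probability $|\alpha_t|$ and to zero otherwise. By Chebyshev's inequality, some such average is within $\Delta$ of $H$ with probability at least $1-\epsilon$ under $\mathcal D$. With the same thresholds, its classification error is at most $\epsilon$ plus the original $\Delta$-classification error. It is moderate for small $\gamma$, so Corollary 1 applies. □

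## 4 Bounds for Boosting with Arbitrary Base Classes

One may hope that a base class other than trees avoids the problem. We now rule this out for convex objectives, unless the class has high capacity.

Let $\phi:\mathbb R\to[0,\infty)$ be convex, nonincreasing, and nonconstant, so that $\phi(t)\to\infty$ as $t\to-\infty$. Consider the objective
$$\Phi=\mathbb E\sum_k\phi(\rho_k),$$
where the sum runs either over all thresholds or over those adjacent to the true rank. With $\phi(t)=e^{-t}$, these are the objectives of ORBoost-All and ORBoost-LR [3]. The hinge and logistic losses also qualify. Let $\Phi_0$ be the infimum of $\Phi$ over ordered thresholds when $H=0$ and the ranks are equally likely.

We need a bound on the correlation between a VC class and a random sign pattern. Bounds of this type are familiar from one-way communication complexity [19]. For a function $h$ on a Boolean cube, write $h(x)=\sum_S\hat h(S)x^S$, where $x^S=\prod_{i\in S}x_i$. The following lemma is proved in Appendix B.

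**Lemma 3.** *There is an absolute constant $C_1$ such that the following holds. Let $\mathcal H$ be a set of $\pm1$-valued functions on a Boolean cube, with VC-dimension at most $d_{\mathcal H}$, where $d_{\mathcal H}\ge1$. Let $\zeta$ be uniform on the cube. For all $j\ge1$ and all numbers $\lambda_S\in[-1,1]$,*
$$\mathbb E_\zeta\max_{h\in\mathcal H}\Big|\sum_{|S|=j}\lambda_S\hat h(S)\zeta^S\Big|\le(C_1d_{\mathcal H})^{j/2}.$$

**Theorem 2.** *Fix $K\ge3$, $\eta\in(0,1)$, $\epsilon>0$, and an objective as above. There is $c>0$ such that, for all sufficiently small $\gamma$ and $n=\lceil\gamma^{-2-\eta}\rceil$, there is a family of distributions $\mathcal D_\zeta$, with inputs in $\{\pm1\}^{n\times(K-1)}$ and equally likely ranks, for which the following hold.*

1. *Under every $\mathcal D_\zeta$, the cuts are weakly learnable with edge $\gamma$ by signed input coordinates.*
2. *For every set $\mathcal H$ of binary classifiers of VC-dimension at most $\gamma^{\eta-2}$, there is a $\zeta$ under which every thresholded ensemble over $\mathcal H$ with $\sum_t|\alpha_t|\le\exp(\gamma^{-c})$ has $\Phi\ge\Phi_0-\epsilon$.*

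*Proof.* We use a large constant $\Lambda\ge4$ and a small constant $\epsilon'\le2^{-K}$, both chosen at the end. Let $a$ be given by Lemma 1 for $m=K-1$, $J=K$, $\Lambda$, and $\epsilon'$. Set $c=\eta/(8a)$, $d=\lceil\gamma^{-c}\rceil$, and $R=\gamma^{-\eta/4}$. Then $R\ge(2d)^a$ for small $\gamma$.

**The distributions:** Draw a uniform $y$ and an independent log-uniform $r\in[4\gamma,4R\gamma]$. Draw $w$ uniformly from $B_y=\{w:1/2\le s_k(y)w_k\le1\text{ for all }k\}$. Draw independent signs $z_{ik}$ with means $rw_k$, and redraw them until $s_k(y)\frac1n\sum_iz_{ik}\ge\gamma$ for all $k$. By Hoeffding's inequality, a draw is rejected with probability at most $K\exp(-\gamma^{-\eta}/2)$. For a sign matrix $\zeta$, the input is $x_{ik}=\zeta_{ik}z_{ik}$. The classifiers $\zeta_{ik}x_{ik}$ establish the first claim.

**Averaging:** For each $\zeta$, take any ensemble $(H_\zeta,\theta_\zeta)$ over $\mathcal H$ that obeys the weight bound. It suffices to show that the average of their objectives over a uniform $\zeta$ is at least $\Phi_0-\epsilon$. Let $\bar\theta=\mathbb E_\zeta\theta_\zeta$ and $F=\mathbb E[H_\zeta(x)\mid y,r,w]$. By Jensen's inequality, that average is at least the objective of the potential $F$ with thresholds $\bar\theta$.

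Ignoring the redrawing changes $F$ by at most $2K\exp(\gamma^{-c}-\gamma^{-\eta}/2)=o(1)$. Without redrawing, the conditional mean is
$$\sum_{j\ge0}r^jP_j(w),\qquad P_j(w)=\mathbb E_\zeta\sum_{|S|=j}\hat H_\zeta(S)\,\zeta^S\prod_{(i,k)\in S}w_k .$$
By Lemma 3, for $j\ge1$ and small $\gamma$,
$$|r^jP_j(w)|\le e^d\big(4\sqrt{C_1}\,\gamma^{\eta/4}\big)^j\le e^{d-2j}.$$
The terms with $j>d$ therefore sum to $o(1)$. With $P=\sum_{j=1}^dP_j$, we obtain
$$|F-P_0-P(rw)|\le1/\Lambda\quad\text{for all }y,r,w.\tag{4}$$

**The three cases:** Apply Lemma 1 with $b_0=1$ and $b_k=|\bar\theta_k-P_0|$ for $1\le k<K$, and condition on an $r$ at which its conclusion holds. If $P=0$, the first case below applies at every $r$.

Suppose first that $b_0$ is far. By (4), $|F-P_0|\le2/\Lambda$. The conditional objective is then at least $\frac1K\sum_y\sum_k\phi(\rho^0_{y,k}+2/\Lambda)$, where $\rho^0_{y,k}=s_k(y)(P_0-\bar\theta_k)$. If one summand exceeds $K\Phi_0$, this is at least $\Phi_0$. Otherwise, all the $\rho^0_{y,k}$ that occur lie in a half-line $[t_0,\infty)$ that does not depend on $\Lambda$. Since $\phi$ is Lipschitz there, the conditional objective is at least $\Phi_0-O(1/\Lambda)$.

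Suppose next that $b_0$ is near and some $b_k$ is far. Any $w\notin W$ shows that $b_k>\Lambda^2$. By (4), $F-\bar\theta_k$ has the same sign for all $y$ and $w$, and its magnitude is at least $\Lambda-2$. So one of the ranks $k$ and $k+1$ always has $\rho_k\le2-\Lambda$.

Suppose finally that all the numbers are near. For $w\notin W$ we have $|P(rw)|>\Lambda\max(1,b_1,b_2)$. Hence $F$ lies above both $\bar\theta_1$ and $\bar\theta_2$, or below both, by at least $\Lambda-2$. Since $\operatorname{vol}W\le\frac12\operatorname{vol}B_2$, rank $2$ has an adjacent margin of at most $2-\Lambda$ with probability at least $1/2$.

In the last two cases the conditional objective is at least $\phi(2-\Lambda)/(2K)$, which exceeds $\Phi_0$ for large $\Lambda$. Because $\phi\ge0$, the whole objective is at least $(1-\epsilon')\Phi_0-O(1/\Lambda)$. Choosing $\Lambda$ large and $\epsilon'$ small completes the proof. □

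**Tightness:** Both $K\ge3$ and the exponent $2$ are needed. For $K=2$, signed coordinates with total weight $\gamma^{-1}\ln(1/\epsilon)$ bring the exponential loss down to $\epsilon$. For any $K$, each cut of $\mathcal D_\zeta$ is computed by a perceptron, and perceptrons on this domain have VC-dimension $O(\gamma^{-2-\eta})$. Giving each of these $K-1$ perceptrons weight $\beta$, with $\theta_k=\beta(2k-K)$, makes every margin at least $\beta$.

## 5 Ways around the Bounds

### 5.1 Ensembles with Bounded Spread

For noisy rankers with spread $1$, the average reported rank is a perfect potential. Increasing $r$ on some examples only makes the weak hypotheses more accurate. By Theorem 1, such an improvement can take the best classification error from $0$ to nearly $1-2/K$. If the spread is bounded, sufficiently deep trees restore accuracy.

**Theorem 3.** *Suppose that $\gamma\le s_k(y)f_k(x)\le R\gamma$ for all cuts and all examples. For every $\epsilon\in(0,1)$, some thresholded ensemble of $(K/(\epsilon\gamma))^{O(KR)}$ trees of depth $O(KR)$ has $E_C\le\epsilon$.*

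*Proof.* Sample $n'=\lceil4K/(\epsilon\gamma^2)\rceil$ members of the pool, and let $\tilde f_k$ be the resulting votes. By Chebyshev's inequality, some sample has $\max_k|\tilde f_k-f_k|\le\gamma/2$ with probability at least $1-\epsilon$ under $\mathcal D$. On this event, $t_k=\tilde f_k/(2R\gamma)$ satisfies $1/(4R)\le s_k(y)t_k\le1$.

By Jackson's theorem, a polynomial $Q$ of degree $O(KR)$ approximates the $4R$-Lipschitz function $\max(-1,\min(1,4Rt))$ within $1/(2K)$ on $[-1,1]$. Then $H=\sum_kQ(t_k)$ is within $1/2$ of $2y-K-1$, and the thresholds $\theta_k=2k-K$ recover $y$. Expanding $H$ gives at most $K(n'+1)^{\deg Q}$ products, each of which is a tree of depth at most $\deg Q$. □

Together with Theorem 1, this shows that for fixed $K$ and small fixed $\epsilon$, the depth needed to pass one bit is polynomially related to the spread as $\gamma\to0$.

### 5.2 Several Ensembles

Another remedy is to keep $q$ potentials. Let a *$J$-test rule* be any function of the outcomes of $J$ fixed tests of the form $\sum_j\beta_jH_j(x)>\theta$. This includes separate thresholding, output codes, and maximization over affine scores.

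**Theorem 4.** *Fix $K,q,J,d,\eta,\epsilon$, and a distribution of the ranks. For all sufficiently small $\gamma$, there is a problem whose cuts are weakly learnable with edge $\gamma$, and on which every $J$-test rule over $q$ potentials that are $(d,\eta)$-moderate is $\min(2^q,dq+1)$-valued up to $\epsilon$.*

*Proof.* We give each cut its own scale. Let $R$ be a large constant, and let $r_1,\dots,r_{K-1}$ be log-uniform on $[2\gamma,2R\gamma]$, independent of each other and of $y$. Take $Z=\{\pm1\}^{K-1}$ with uniform $\pi$, and put $u_k=s_k(y)r_k$ and $v_z=\pi_z\sum_ku_kz_k$. Draw $x$ from $(\pi+v)^{\otimes n}$ with $n=\lceil\gamma^{-3}\rceil$, and redraw it until (1) holds. Since $f_k$ has mean $u_k$, the first draw is rejected with probability $O(\gamma)$.

Apply Lemma 2 with $2KR$ in place of $R$ and accuracy $\epsilon/(3J)$. Except with probability $\epsilon/3+O(\gamma)$, the outcomes of the tests are $[\![Q_l(u)>0]\!]$ for $l=1,\dots,J$. Here the $Q_l$ are polynomials of degree at most $d$ determined by $\sigma$, and their nonconstant parts span a space of dimension at most $q$.

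Fix $\sigma$, and let $S$ be the number of monomials of degree at most $d$ in $K-1$ variables. The magnitudes of the terms of $Q_l(u)$ do not depend on $y$. For two distinct nonzero terms, the logarithm of the ratio of their magnitudes is a constant plus a nonzero integer combination of the $\ln r_k$. Its density is thus at most $1/\ln R$. Except with probability $JS^2\ln S/\ln R\le\epsilon/3$, every such ratio lies outside $[1/S,S]$. Each nonzero $Q_l$ then has a dominant term, whose magnitude exceeds the sum of all the others.

At most $q$ distinct nonconstant monomials can be dominant. Indeed, choose one $Q_l$ for each of them, and form the square matrix of their coefficients on these monomials, scaled by the magnitudes of the monomials. This matrix is strictly diagonally dominant, hence nonsingular, and its rank is at most $q$.

Given $\sigma$ and the $r_k$, all polynomial tests are therefore determined by the signs of at most $q$ monomials. These signs form at most $2^q$ patterns. They also involve at most $dq$ cuts, which divide the ranks into at most $dq+1$ intervals. Let $A$ be the set of resulting predictions, and put $A=\{1\}$ when dominance fails. It depends only on $\sigma$ and the $r_k$, so it is independent of $y$. □

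For equally likely ranks, a classification error below $1/K-\epsilon$ thus requires $q\ge(K-1)/d$. For weighted sums of single weak hypotheses we have $d=1$, and the $K-1$ ensembles of Frank and Hall [8] are both necessary and sufficient.

## 6 Conclusion

We showed that weak learnability does not yield accurate thresholded ensembles once there are three ranks. For tree ensembles of polynomial size, the worst-case errors are exactly those of a single binary vote. For arbitrary base classes, convex objectives can stall until the VC-dimension reaches $\gamma^{-2+o(1)}$. A general guarantee for ORBoost therefore needs more than a lower bound on the edge, and an upper bound on the spread is one assumption under which accurate ensembles exist.

Our bounds are asymptotic in $\gamma$ for fixed $K$, and the spreads they require are large. Theorem 2 bounds the objective and not the error itself. Whether the one-bit bound on the error extends to trees of depth between $\gamma^{-1}$ and $\gamma^{-2}$ remains open.

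## References

1. McCullagh, P.: Regression models for ordinal data. Journal of the Royal Statistical Society B **42** (1980) 109–142
2. Chu, W., Keerthi, S.S.: New approaches to support vector ordinal regression. In: ICML (2005) 145–152
3. Lin, H.T., Li, L.: Large-margin thresholded ensembles for ordinal regression: Theory and practice. In: ALT (2006) 319–333
4. Freund, Y., Iyer, R., Schapire, R.E., Singer, Y.: An efficient boosting algorithm for combining preferences. Journal of Machine Learning Research **4** (2003) 933–969
5. Schapire, R.E.: The strength of weak learnability. Machine Learning **5** (1990) 197–227
6. Schapire, R.E., Freund, Y., Bartlett, P., Lee, W.S.: Boosting the margin: A new explanation for the effectiveness of voting methods. The Annals of Statistics **26** (1998) 1651–1686
7. Mukherjee, I., Schapire, R.E.: A theory of multiclass boosting. Journal of Machine Learning Research **14** (2013) 437–497
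8. Frank, E., Hall, M.: A simple approach to ordinal classification. In: ECML (2001) 145–156
9. Lin, H.T., Li, L.: Reduction from cost-sensitive ordinal ranking to weighted binary classification. Neural Computation **24** (2012) 1329–1367
10. Pedregosa, F., Bach, F., Gramfort, A.: On the consistency of ordinal regression methods. Journal of Machine Learning Research **18** (2017) 1–35
11. Yamasaki, R., Tanaka, T.: Remarks on loss function of threshold method for ordinal regression problem. arXiv:2405.13288 (2024)
12. Minsky, M., Papert, S.: Perceptrons. MIT Press (1969)
13. Sherstov, A.A.: The intersection of two halfspaces has high threshold degree. SIAM Journal on Computing **42** (2013) 2329–2374
14. Håstad, J.: Almost optimal lower bounds for small depth circuits. In: STOC (1986) 6–20
15. Diakonikolas, I., Raghavendra, P., Servedio, R.A., Tan, L.Y.: Average sensitivity and noise sensitivity of polynomial threshold functions. SIAM Journal on Computing **43** (2014) 231–253. Theorem numbers follow arXiv:0909.5011
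16. Kabanets, V., Kane, D.M., Lu, Z.: A polynomial restriction lemma with applications. In: STOC (2017) 615–628
17. Hayman, W.K.: The local growth of power series: A survey of the Wiman–Valiron method. Canadian Mathematical Bulletin **17** (1974) 317–358
18. Brudnyi, Yu.A., Ganzburg, M.I.: On an extremal problem for polynomials in $n$ variables. Mathematics of the USSR-Izvestiya **7** (1973) 345–356
19. Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R., de Wolf, R.: Exponential separation for one-way quantum communication complexity, with applications to cryptography. SIAM Journal on Computing **38** (2008) 1695–1708
20. Blais, E., O'Donnell, R., Wimmer, K.: Polynomial regression under arbitrary product distributions. Machine Learning **80** (2010) 273–294
21. O'Donnell, R.: Analysis of Boolean Functions. Cambridge University Press (2014)
22. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. Journal of Combinatorial Theory A **69** (1995) 217–232

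## A Proof of Lemma 2

Let $\tau\in(0,1/4]$ be a constant chosen below, and set $\tau_0=2R\gamma/\tau$, which is less than $1$ for small $\gamma$. Draw $\xi\sim\pi^{\otimes n}$. Let $I_0$ contain each index independently with probability $\tau_0$, and let $I$ contain each member of $I_0$ independently with probability $\tau$. Put $\sigma=(\xi,I_0,I)$.

For $\|v\|\le R\gamma$, the vector $\kappa=\pi+v/(\tau_0\tau)$ is a distribution with $\pi/2\le\kappa\le3\pi/2$. Given $\sigma$, set $x_i=\xi_i$ for $i\notin I$, and draw $x_i\sim\kappa$ independently for $i\in I$. Unconditionally, the $x_i$ are independent with law $\pi+v$. This proves the first claim.

**Making the trees shallow:** Only potentials of the second kind in Definition 2 need this step. Let $\pi_*=\min_z\pi_z$ and $D=\lceil4\gamma^{\eta-1}/\pi_*\rceil$. Wherever a path meets its $(D+1)$-th distinct coordinate, replace the subtree by a zero leaf.

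Reaching a given new leaf confines $D$ independent coordinates to proper subsets of $Z$. This has probability at most $(1-\pi_*/2)^D\le\exp(-2\gamma^{\eta-1})$. A tree has no more new leaves than it had leaves. Hence the truncation changes any of the potentials with probability at most $q\gamma^{-\eta d}\exp(-\gamma^{\eta-1})=o(1)$.

View each truncated tree as reading at most $D$ coordinates in full, with no repetition. Substitute $x_i=\xi_i$ for $i\notin I_0$. Fix $\xi$ and a sequence of $d$ answers for the first coordinates read from $I_0$. Along the resulting path, each new coordinate belongs to $I_0$ with probability $\tau_0$, independently of the past. So the path meets $d+1$ members of $I_0$ with probability at most $(D\tau_0)^{d+1}$. By a union bound, all restricted trees have depth at most $d$, except with probability
$$q\gamma^{-\eta d}|Z|^d(D\tau_0)^{d+1}=O(\gamma^\eta).$$

This event depends only on $I_0$ and on the $\xi_i$ with $i\notin I_0$. If it fails, put $P_{j,\sigma}=0$. Otherwise, condition on these variables. Each truncated and restricted potential $\tilde H_j$ now has degree at most $d$, meaning that it is a sum of functions of at most $d$ coordinates each. Define
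$$P_{j,\sigma}(v)=\mathbb E[\tilde H_j(x)\mid\sigma].$$
Since $\kappa$ is affine in $v$, this is a polynomial of degree at most $d$. Write $\tilde H=\sum_j\beta_j\tilde H_j$, $f(x)=[\![\tilde H(x)>\theta]\!]$, and $b=[\![\sum_j\beta_jP_{j,\sigma}(v)>\theta]\!]$. It remains to bound $\Pr[f(x)\ne b]$.

**Two copies agree:** Let $x'$ be a second draw, independent of $x$ given $\sigma$. For $i\in I_0$, the pairs $(x_i,x_i')$ are independent with law
$$\Gamma=(1-\tau)\operatorname{diag}(\pi)+\tau\,\kappa\otimes\kappa .$$
Both marginals equal $\mu=(1-\tau)\pi+\tau\kappa\le(1+\tau/2)\pi$. Because $(1-2\tau)(1+\tau/2)\le1-\tau$, the matrix
$$\Psi=\frac{\Gamma-(1-2\tau)\operatorname{diag}(\mu)}{2\tau}$$
is a symmetric probability distribution with marginals $\mu$.

We now pass to the uniform cube, in the spirit of [20]. For each $i\in I_0$, draw a pair from $\Psi$ and a uniform sign $e_i$, and obtain $e_i'$ by flipping $e_i$ with probability $2\tau$. Let $e_i$ select $x_i$ from the pair, and let $e_i'$ select $x_i'$ in the same way. Then $(x_i,x_i')$ has law $\Gamma$. Given the pairs, $\tilde H$ is a polynomial of degree at most $d$ in $e$.

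By [15, Theorem 1.3], a degree-$d$ polynomial threshold function of uniform signs changes value with probability $O(\delta^{1/2^d})$ when each sign is flipped independently with probability $\delta$. Ties cause no difficulty, since on a finite domain $\theta$ can be raised slightly without changing $f$. Therefore
$$\Pr[f(x)\ne f(x')]=O(\tau^{1/2^d}).\tag{5}$$

**The mean agrees with the copies:** Fix $\sigma$, and let $Y=\tilde H(x')-\mathbb E[\tilde H(x')\mid\sigma]$. Hypercontractivity [21, Theorem 10.21] states that a function of degree at most $d$ of independent variables, whose outcomes all have probability at least $\lambda$, satisfies $\mathbb EY^4\le(9/\lambda)^d(\mathbb EY^2)^2$. Here we may take $\lambda=\pi_*/2$. Put $B=(18/\pi_*)^d$.

If $Y$ is not identically zero, Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{\mathbb EY^2/B}$. Since $\mathbb EY=0$, the Cauchy–Schwarz inequality gives $\frac12\mathbb E|Y|\le\sqrt{\mathbb EY^2\,\Pr[Y>0]}$. Thus $\Pr[Y>0]\ge1/(4B)$, and likewise $\Pr[Y<0]\ge1/(4B)$. One of these two events implies $f(x')=b$. If $Y$ is identically zero, then $f(x')=b$ always. In either case, conditional independence yields
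$$\Pr[f(x)\ne f(x')\mid\sigma]\ge\frac{\Pr[f(x)\ne b\mid\sigma]}{4B}.$$
With (5), the total probability of disagreement in the lemma is at most $O(B\tau^{1/2^d})+o(1)$, uniformly in $n$, $v$, $\beta$, $\theta$, and the potentials. Choose $\tau$ so that the first term is at most $\epsilon/2$, and then take $\gamma$ small. □

## B Proof of Lemma 3

By Haussler's bound [22], under any distribution, $\mathcal H$ has a subset of size at most $e(d_{\mathcal H}+1)(2e/\delta)^{d_{\mathcal H}}$ that approximates every member with disagreement probability at most $\delta$. Use the uniform distribution and $\delta=4^{-l-1}$ for $l=0,1,\dots$. Each $h$ then has approximations $h^{(l)}$ with $\|h-h^{(l)}\|_2\le2^{-l}$.

Put $h^{(-1)}=0$, so that $h=\sum_{l\ge0}(h^{(l)}-h^{(l-1)})$. The differences at level $l$ have norm at most $3\cdot2^{-l}$. Their number is at most $M_l=\exp(C_2d_{\mathcal H}(l+1))$, for an absolute constant $C_2\ge2$.

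For such a difference $g$, let $Y_g(\zeta)=\sum_{|S|=j}\lambda_S\hat g(S)\zeta^S$. Parseval's identity gives $\|Y_g\|_2\le\|g\|_2$. Hypercontractivity on the cube [21, Theorem 9.21] gives $\|Y_g\|_p\le p^{j/2}\|Y_g\|_2$ for $p\ge2$. Take $p=2+(\ln M_l)/j$, which is at most $C_2d_{\mathcal H}(1+(l+1)/j)$. Then
$$\mathbb E\max_g|Y_g|\le M_l^{1/p}\,p^{j/2}\cdot3\cdot2^{-l}\le3e^j(C_2d_{\mathcal H})^{j/2}\,e^{(l+1)/2}\,2^{-l}.$$
Since $\sqrt e<2$, the sum over $l$ converges. It is at most $30e^j(C_2d_{\mathcal H})^{j/2}$, which proves the lemma with $C_1=900e^2C_2$. □
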